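\documentclass[11pt,a4paper]{article}

\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\title{A Lower Bound on Exact Formulas for\\ Quantum Maximum Entropy Completions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\graph}{\mathcal{G}}
\newcommand{\hilb}{\mathcal{H}}
\newcommand{\cliques}{\mathcal{C}}
\newcommand{\sep}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\td}{\operatorname{trdeg}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
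\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the maximum entropy completion of quantum clique marginals on a
chordal graph is given by a finite exact formula. Lauritzen and Zwiernik showed
that the logarithmic junction-tree formula gives it when a trace condition
holds. We prove that this formula cannot be corrected to cover an open set of
marginals, even with generous means. A $k$-ary formula is a finite composition
of arbitrary semialgebraic maps and arbitrary $C^\infty$ functions of at most
$k$ real variables; the case $k=1$ contains all of matrix algebra and smooth
spectral calculus. For every connected, non-complete chordal graph with local
dimensions at least two, we give an explicit $k_0\ge8$ such that no $k$-ary
formula with $k<k_0$ yields the completion on a nonempty open set of strictly
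feasible marginals. The same holds for its entropy, for each eigenvalue, and
for each local coefficient of its logarithm. For two cliques the bound is
optimal within a factor of four. For a tree of $n\ge3$ qubits, whose marginals
have $12n-9$ parameters, a function of at least $4n-4$ variables is needed.
Hence no finite sequence of smooth updates of bounded arity is exact on large
trees.
\end{abstract}

\noindent\textbf{Keywords:}
chordal graph; density operator; maximum entropy; junction-tree formula;
Ax--Schanuel theorem; superposition of functions.

\section{Introduction}

Local data rarely determine a global state, and the usual way to choose among
the compatible states is to maximize entropy. This is a convex problem, so it
can be solved numerically. A separate question is whether its solution can be
written down.

For probability distributions the answer is well understood. On a chordal graph
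the maximizer is the product of the clique marginals divided by the product of
the separator marginals. On other graphs it is no longer a rational function of
the data, although it is still algebraic \citep{gms}.

For density operators, \citet{lz} studied the operator
\begin{equation}\label{eq:T}
T(\cR)=\exp\Bigl\{\sum_{C\in\cliques}\log\rho_C-\sum_{S\in\sep}\nu(S)\log\rho_S\Bigr\}
\end{equation}
built from a consistent family $\cR$ of strictly positive clique marginals.
They proved that its trace is at most one, with equality precisely when $\cR$
has a quantum Markov completion. In that case $T(\cR)$ is the maximum entropy
completion $\hat\rho(\cR)$. They also gave feasible families for which the trace
is smaller than one, and in their three-qubit example $\hat\rho(\cR)$ still has
a simple expression. One may therefore hope that \eqref{eq:T} can be repaired.
One could normalize it, iterate it a few times, combine it with recovery maps,
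insert special functions, or pass correcting messages along the junction tree.

The present paper excludes all these repairs at once. We allow any finite
computation made of two kinds of steps: an arbitrary semialgebraic function of
any number of variables, or an arbitrary $C^\infty$ function of at most $k$
variables. We call this a \emph{$k$-ary formula}. Its length and its functions
may depend on the graph and on the dimensions. The operator \eqref{eq:T} has a
$1$-ary formula, and the classical maximizer has a $0$-ary formula on every
graph.

Our main result, Theorem~\ref{thm:main}, concerns connected, non-complete
chordal graphs with local dimensions at least two. It gives an explicit number
$k_0\ge8$ such that, for $k<k_0$, no $k$-ary formula computes $\hat\rho(\cR)$ on
a nonempty open set of marginals having a strictly positive completion. Two
special cases show the size of $k_0$. For two cliques $A\cup C$ and $B\cup C$,
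with dimensions $d_A,d_B,d_C\ge2$,
$$
k_0\ge\tfrac14(d_A^2+d_B^2)d_C^2,
$$
which is more than a quarter of all the parameters in the data. For a tree of
$n\ge3$ qubits, $k_0=4n-4$, while the data have $12n-9$ parameters. The latter
bound applies to every single coupling constant of $\log\hat\rho$, whose
classical counterpart depends on one edge marginal only. The theorem is about
exact formulas and says nothing against approximation or convergent iteration.

The proof has a general part and a quantum part. The general part is a
differential-algebraic obstruction. Roughly, if a $k$-ary formula solves a
system of exponential equations, then one of the exponents has a gradient with
at most $k+1$ coordinates that are linearly independent over the algebraic
functions of the data. The quantum part shows that the relevant gradients have
many more. It rests on the fact that a generic local Hamiltonian commutes with
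no local operator outside the span of itself and the identity, which is false
for diagonal models.

The closest earlier work on the algebraic side is that of \citet{pst}, who used
the theorem of \citet{ax} to study the Zariski closure of a quantum exponential
family. Lemma~\ref{lem:field} below starts from the same observation.
\citet{dpw} developed this viewpoint for quantum graphical models. Those papers
study polynomial equations satisfied by the family, whereas we study the map
from marginals back to the state. \citet{dm} proved a complexity-theoretic
hardness result for comparing entropies of completions on three-chains, and gave
an efficient reconstruction for Markov trees. Quantum message passing was
developed by \citet{lp} and \citet{hastings}, and efficient approximate
inversion of the map from Hamiltonians to marginals is known at high
temperature \citep{hkt}. We know of no earlier result excluding even elementary
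expressions for $\hat\rho(\cR)$.

The notion of a $k$-ary formula comes from Hilbert's thirteenth problem; see
\citet{vitushkin}. Some smoothness is necessary, because continuous functions of
one variable and addition generate all continuous functions on a cube
\citep{kolmogorov}. The classical explicit example in the analytic setting, due
to \citet{ostrowski}, is a function that satisfies no algebraic differential
equation. That method is unavailable here, since $\hat\rho$ does satisfy such
equations. We use instead the differential forms of \citet{ax} and
\citet{rosenlicht76}. Differential algebra was applied to the explicit
solvability of transcendental equations by \citet{rosenlicht69}.

Section~\ref{sec:prelim} fixes notation, defines formulas, and states the
general obstruction. Section~\ref{sec:main} states and proves the lower bound.
Section~\ref{sec:examples} treats two cliques and trees, and records where
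formulas do exist. The obstruction is proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic setup}

Let $\graph=(V,E)$ be a chordal graph with cliques (maximal complete sets)
$\cliques$, separators $\sep$, and separator multiplicities $\nu(S)$. Each vertex
carries a Hilbert space $\hilb_v$ of finite dimension $d_v\ge2$. For
$A\subseteq V$, put $\hilb_A=\bigotimes_{v\in A}\hilb_v$ and $d_A=\dim\hilb_A$,
and write $d=d_V$. We fix orthonormal bases of the $\hilb_v$, and index the
product basis of $\hilb_A$ by the set $\cX_A$ of configurations. Operators on
subsystems are extended by identities.

Let $\cE$ be the real span of the self-adjoint operators acting on single
cliques. Its diagonal elements form a subspace $\cE_0$, which we identify with
the functions $x\mapsto\sum_Cf_C(x_C)$. Their dimensions are
$$
N=\sum_{C\in\cliques}d_C^2-\sum_{S\in\sep}\nu(S)d_S^2,
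\qquad
N_0=\sum_{C\in\cliques}d_C-\sum_{S\in\sep}\nu(S)d_S.
$$
We identify $\cE$ with $\R^N$ through a basis orthonormal for $\trace(XY)$, and
write $\Pi$ for the orthogonal projection onto $\cE$. The clique marginals of
$\rho$ and the vector $\mu=\Pi\rho$ determine each other linearly.

A family $\cR$ of clique marginals is \emph{strictly feasible} if it has a
strictly positive completion. These families form an open subset of an affine
space of dimension $N-1$. For each of them the maximum entropy completion
$\hat\rho$ is strictly positive, and it is the only completion with
$H:=\log\hat\rho\in\cE$; see \citet{wichmann} and \citet{lz}. It is convenient to
drop the normalization by setting $\hat\rho(t\mu)=t\hat\rho(\mu)$ for $t>0$. Then
$\mu$ ranges over an open cone in $\cE$, and
\begin{equation}\label{eq:moment}
\mu=\Pi e^H,\qquad H\in\cE.
\end{equation}
The Jacobian of \eqref{eq:moment} is positive definite, so $H\mapsto\mu$ is an
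analytic diffeomorphism onto this cone. Let $H=\sum_jw_jP_j$ be the spectral
decomposition and put $z_j=e^{w_j}$. The Jacobian is the matrix of the bilinear
form $\Sigma=\Sigma_0+\Sigma_1$ on $\cE$, where
\begin{equation}\label{eq:Sigma}
\Sigma_0(X,Y)=\sum_jz_j\trace(P_jXP_jY),\qquad
\Sigma_1(X,Y)=\sum_{j\ne l}\frac{z_j-z_l}{w_j-w_l}\trace(P_jXP_lY).
\end{equation}
The form $\Sigma_1$ is positive semidefinite, and its kernel consists of the
elements of $\cE$ that commute with $H$.

\subsection{Formulas}

\begin{definition}\label{def:formula}
A \emph{$k$-ary formula} on a subset $U$ of a Euclidean space is a finite list of
functions $f_1,f_2,\ldots:U\to\R$ that begins with the coordinates and in which
each later entry has one of the following forms:
\begin{enumerate}[(a)]
\item $f_i=g(f_1,\dots,f_{i-1})$, where $g$ is semialgebraic;
\item $f_i=g(u_1,\dots,u_k)$, where the $u_j$ are earlier entries and $g$ is
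$C^\infty$ on an open subset of $\R^k$ containing their values.
\end{enumerate}
A map \emph{has a $k$-ary formula} on $U$ if all its real coordinates occur in
such a list.
\end{definition}

Steps of type (a) include real constants, matrix products and inverses, partial
traces, case distinctions, and the solution of polynomial systems and
semidefinite programs. They also include diagonalization. Consequently $g(M)$ has
a $1$-ary formula for self-adjoint $M$ and any smooth $g$. Expressions
$\sum_{j,l}g(\lambda_j,\lambda_l)P_jXP_l$ in the spectral data of $M$, such as
the usual resolvent integrals, have $2$-ary formulas.

We call a formula \emph{regular} on an open set if all its entries are $C^\infty$
there, and each entry of type (a) satisfies a polynomial equation whose
coefficients are polynomials in the earlier entries, the leading one being
nowhere zero.

\begin{lem}\label{lem:regular}
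A formula on a nonempty open set is regular on some nonempty open subset.
\end{lem}

\begin{proof}
Suppose that $f_1,\dots,f_{i-1}$ are regular on an open set. A step of type (b)
preserves regularity. In a step of type (a), the domain of $g$ is a finite union
of locally closed analytic submanifolds, on each of which $g$ is analytic and
satisfies a polynomial equation with nonvanishing leading coefficient
\citep[Chapters~2 and~9]{bcr}. Their preimages under $(f_1,\dots,f_{i-1})$ are
finitely many locally closed sets covering the open set. One of them has
nonempty interior, and we restrict to that interior.
\end{proof}

\subsection{Differential fields}

Fix $\mu^*\in\R^N$. Let $\bU$ be an algebraic closure of the fraction field of
the formal power series ring $\C[[\mu-\mu^*]]$. The partial derivatives
$\partial_i=\partial/\partial\mu_i$ extend uniquely to $\bU$, and their common
kernel is $\C$. A subfield is \emph{differential} if it is stable under all
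$\partial_i$. We represent a smooth germ at $\mu^*$ by its Taylor series, and a
bar denotes algebraic closure in $\bU$. Thus
$$
K=\overline{\C(\mu_1,\dots,\mu_N)}
$$
is the field of algebraic functions of the data. For $G\in\bU^N$, let $\rk G$ be
the dimension of the $K$-linear span of the coordinates of $G$. Equivalently, the
$K$-linear relations among these coordinates form a space of dimension
$N-\rk G$.

We use the following fact about K\"ahler differentials
\citep[Proposition~4]{rosenlicht76}, which goes back to \citet{ax}.

\begin{lem}\label{lem:ros}
Let $F\subseteq M$ be fields of characteristic zero, and let
$\gamma_1,\dots,\gamma_s\in F$ be linearly independent over $\Q$. Let
$y_1,\dots,y_s\in M\setminus\{0\}$ and $f\in M$. If
$\sum_l\gamma_l\,dy_l/y_l=df$ in $\Omega_{M/F}$, then $f$ and all $y_l$ are
algebraic over $F$.
\end{lem}

The next proposition is our general obstruction. It does not involve matrices.

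\begin{prop}[Obstruction to $k$-ary formulas]\label{prop:obstruction}
Let $\Gamma$ be a finitely generated additive group of analytic germs at
$\mu^*$, of rank $r$. Let $L\subseteq\bU$ be a differential field containing $K$
and all $v$ and $e^v$ with $v\in\Gamma$, and suppose that $\td(L/K)=r$. Assume
that
$$
\rk\nabla v\ge k+2\qquad\text{for every nonzero }v\in\Gamma.
$$
Then the entries of any $k$-ary formula that is regular near $\mu^*$ lie in a
differential field $F\subseteq\bU$ with $F\cap L=K$.
\end{prop}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Formulas for maximum entropy completions}\label{sec:main}

Throughout this section $\graph$ is connected, chordal, and not complete.

\subsection{The lower bound}

The bound counts the diagonal parameters together with certain off-diagonal
ones.

\begin{definition}
A \emph{link} is a clique $C$ together with an unordered pair
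$\{p,p'\}\subseteq\cX_C$ such that the set $\{v\in C:p_v\ne p'_v\}$ meets some
other clique but is contained in no other clique. We write $N_1$ for the number
of links, and set
$$
k_0=N_0+N_1-2.
$$
\end{definition}

The two configurations of a link differ in at least two places. Any two
configurations that differ at every vertex of $C$ form a link, so $N_1\ge4$.
Also $N_0\ge1+|V|+|E|\ge2|V|$. Hence $k_0\ge2|V|+2\ge8$.

\begin{thm}[Arity lower bound]\label{thm:main}
Let $\graph$ be a connected, non-complete chordal graph with all $d_v\ge2$, and
let $U$ be a nonempty open set of strictly feasible families of clique
marginals. If $k<k_0$, then none of the following has a $k$-ary formula on $U$:
\begin{enumerate}[(i)]
\item the maximum entropy completion $\hat\rho$;
\item its $j$th largest eigenvalue, for any fixed $j$;
\item the coefficient $\trace(Y\log\hat\rho)$, for any fixed nonzero $Y\in\cE$;
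\item the maximum entropy ${\rm S}(\hat\rho)=-\trace(\hat\rho\log\hat\rho)$.
\end{enumerate}
\end{thm}

Since $\hat\rho$ is analytic in the $N-1$ parameters of $\cR$, it has an
$(N-1)$-ary formula. The least possible arity therefore lies between $k_0$ and
$N-1$.

We shall apply Proposition~\ref{prop:obstruction} to the group generated by the
eigenvalues of $H$. The next three subsections verify its hypotheses.

\subsection{Local operators commuting with a local Hamiltonian}

Call $H\in\cE$ \emph{generic} if it has $d$ distinct eigenvalues and every
element of $\cE$ commuting with $H$ lies in the span of $I$ and $H$.

\begin{prop}\label{prop:generic}
The generic elements contain a dense open subset of $\cE$.
\end{prop}

The absence of extra local conserved quantities is commonly expected for typical
Hamiltonians. We need it for all local dimensions, and we derive it from the
following lemma.

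\begin{lem}\label{lem:spin}
Let $J_1,J_2,J_3$ be the spin matrices of the irreducible representation of
$\mathfrak{su}(2)$ of dimension $q\ge2$. Suppose that $q\times q$ matrices
$y_i,y'_i$ satisfy $[J_i,y'_j]=[y_i,J_j]$ for all $i,j\in\{1,2,3\}$. Then there
is $\lambda\in\C$ such that all $y_i-\lambda J_i$ and $y'_i-\lambda J_i$ are
scalar matrices.
\end{lem}

\begin{proof}
Let $\Lambda_i=[J_i,\cdot\,]$. Under these operators the $q\times q$ matrices
contain one copy of each spin $\ell=0,\dots,q-1$, and spin zero consists of the
scalars. The equations respect this decomposition, so we work in one component
with $\ell\ge1$. On triples of its elements, define
$$
(\Theta a)_j=\sum_i[\Lambda_i,\Lambda_j]a_i
={\rm i}\sum_{i,m}\epsilon_{ijm}\Lambda_ma_i .
$$
This is the spin--orbit coupling of spin $1$ with spin $\ell$. Its eigenvalues
are $\ell$, $-1$, $-\ell-1$, with multiplicities $2\ell+3$, $2\ell+1$,
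$2\ell-1$.

Put $a=y'+y$ and $b=y'-y$. Adding and subtracting the equations for $(i,j)$ and
$(j,i)$ gives
$$
\Lambda_ia_j+\Lambda_ja_i=0,\qquad \Lambda_ib_j=\Lambda_jb_i .
$$
The second identity gives $\Theta b=0$, so $b=0$. The first gives
$\Lambda_ia_i=0$ for each $i$. Applying $\Lambda_i$ to the first identity and
summing over $i$ then yields $\Theta a=-\ell(\ell+1)a$. This has a nonzero
solution only for $\ell=1$, where the eigenspace is one-dimensional and is
spanned by $(J_1,J_2,J_3)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
We impose finitely many Zariski open conditions on $H$, and check by an example
that each can be satisfied. Distinctness of the eigenvalues holds for a suitable
sum of diagonal one-site operators. Now let $Y\in\cE$ commute with $H$.

Choose a leaf $C$ of a junction tree, with neighbour $C'$. Put $S=C\cap C'$ and
$A=C\setminus S$, and choose $b\in C'\setminus C$. The sets $A$ and $S$ are
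nonempty, and $C$ is the only clique meeting $A$. Let $(\sigma_i)$ and $(\tau_j)$
be orthonormal bases of the traceless self-adjoint operators on $\hilb_A$ and
$\hilb_b$. Each basis has at least three elements. Write
$$
H=H_0+\sum_i\sigma_i\otimes h_i,\qquad Y=Y_0+\sum_i\sigma_i\otimes y_i,
$$
where $H_0,Y_0$ act on $V\setminus A$ and $h_i,y_i$ act on $S$. Define operators
on $\hilb_S$ by $h'_j=\trace_{V\setminus C}(\tau_jH_0)$ and
$y'_j=\trace_{V\setminus C}(\tau_jY_0)$. The $\sigma_i\otimes\tau_j$ component of
$[H,Y]=0$ reads
\begin{equation}\label{eq:component}
[h_i,y'_j]=[y_i,h'_j].
\end{equation}
The six operators $h_i,h'_j$ with $i,j\le3$ can be prescribed freely, because
$A\cup S$ and $S\cup\{b\}$ are complete. When $h_i=h'_i=J_i$,
Lemma~\ref{lem:spin} shows that these nine equations have a solution space of
dimension seven. Hence, on a nonempty Zariski open set of $H$, the solutions are
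spanned by the scalar ones and by $(y,y')=(h,h')$. By the same example we may
assume that only scalars commute with all of $h'_1,h'_2,h'_3$. After subtracting
a multiple of $H$ from $Y$, the operators $y'_1,y'_2,y'_3$ are scalar. Equation
\eqref{eq:component} then shows that every $y_i$ is scalar. Thus $Y=Y_0+Y_A$,
with $Y_A$ acting on $A$.

Tracing out $V\setminus A$ in $[H,Y]=[H^2,Y]=0$ shows that $Y_A$ commutes with
$\trace_{V\setminus A}H$ and with $\trace_{V\setminus A}H^2$. We may assume that
only scalars do so. For an example, take $H=P\otimes I+M\otimes h$, where $P$ is
diagonal with distinct entries, $M$ is the all-ones matrix, and $h\ne0$ is
traceless on $\hilb_S$. The two partial traces are then a positive multiple of
$P$ and a positive combination of $P^2$ and $M^2$. We conclude that $Y$ acts
trivially on $A$.

Finally, suppose that $Y$ acts trivially on a vertex $u$. Expand $H$ in the
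identity and a traceless basis on $\hilb_u$. The coefficients of the traceless
basis elements act on the neighbours of $u$, and $Y$ commutes with each of them.
We may assume that, on these neighbours, only scalars commute with all the
coefficients. For an example, let one coefficient be a sum of diagonal one-site
operators with simple spectrum, and let another be the sum of the one-site
all-ones matrices. Hence $Y$ acts trivially on the neighbours of $u$. As $\graph$
is connected, $Y$ is scalar.
\end{proof}

\subsection{The field of the completion}

Fix a point $\mu^*$ at which $H$ is generic. Near $\mu^*$ the quantities $H$,
$w_j$, $P_j$, $z_j$ are analytic functions of $\mu$. Let $\Gamma$ be the group
generated by $w_1,\dots,w_d$, and let $v_1,\dots,v_r$ be a basis of it. Put
$$
K_H=\overline{\C(H_1,\dots,H_N)},\qquad L=\overline{K_H(z_1,\dots,z_d)},
$$
where $H_1,\dots,H_N$ are the coordinates of $H$. The field $K_H$ contains the
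$w_j$ and the entries of the $P_j$.

\begin{lem}\label{lem:field}
The functions $e^{v_1},\dots,e^{v_r}$ are algebraically independent over $K_H$,
and $z_1,\dots,z_d$ are linearly independent over $K_H$. The field $L$ is
differential, contains $K$, and satisfies $\td(L/K)=r$. Moreover, $L$ has a
derivation $\xi$ that vanishes on $K$ and satisfies
$$
\xi H=H,\qquad \xi w_j=w_j,\qquad \xi P_j=0,\qquad \xi z_j=0.
$$
\end{lem}

\begin{proof}
Use $H$ as a coordinate system. The Euler operator
$\sum_iH_i\,\partial/\partial H_i$ fixes each $w_j$ and annihilates each $P_j$.
In particular, no nonzero element of $\Gamma$ is constant. If the $e^{v_l}$ were
algebraically dependent over $K_H$, Lemma~\ref{lem:ax} would give a nonzero
$v\in\Gamma$ with $e^v\in K_H$. The $\partial/\partial H_i$ span the derivations
of $K_H$ over $\C$, so $de^v/e^v=dv$ in $\Omega_{K_H/\C}$. Lemma~\ref{lem:ros}
would then make $v$ constant, a contradiction. The $z_j$ are distinct Laurent
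monomials in the $e^{v_l}$, and so they are linearly independent over $K_H$.

It follows that $\td(L/\C)=N+r$. The identity $\mu=\sum_jz_j\Pi P_j$ gives
$K\subseteq L$ and $\td(L/K)=r$. The entries of
$\partial H/\partial\mu=\Sigma^{-1}$ lie in $L$ by \eqref{eq:Sigma}, so $L$ is
differential. By algebraic independence, the Euler operator on $K_H$ extends to
a derivation $\xi$ of $L$ with $\xi e^{v_l}=0$ for all $l$. Then $\xi\mu=0$, and
hence $\xi$ vanishes on $K$.
\end{proof}

The derivation $\xi$ rescales $H$ while keeping $\hat\rho$ fixed. It lets us treat
all elements of $\Gamma$ together.

\begin{lem}\label{lem:gradient}
Every nonzero $v\in\Gamma$ satisfies $\rk\nabla v\ge\rk H-1$.
\end{lem}

\begin{proof}
Write $v=\sum_jm_jw_j$ and $P=\sum_jm_jP_j$. The gradient of $v$ with respect to
$H$ is $\Pi P$. Its gradient with respect to $\mu$ is therefore
$G=\Sigma^{-1}\Pi P$. Put $Q=\Sigma^{-1}\Sigma_1$. By \eqref{eq:Sigma},
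$\xi\Sigma_0=0$ and $\xi\Sigma_1=-\Sigma_1$. Hence $\xi G=QG$ and $\xi Q=Q^2-Q$,
and so
\begin{equation}\label{eq:recursion}
\xi(Q^nG)=(n+1)Q^{n+1}G-nQ^nG,\qquad n\ge0.
\end{equation}

The kernel of $Q$ over $L$ contains $I$ and $H$. It equals their span, because
$\Sigma_1$ has rank $N-2$ at $\mu^*$. The form $\Sigma$ is nondegenerate on this
span, being positive definite at $\mu^*$, and $Q$ is self-adjoint for $\Sigma$.
Thus $L^N$ is the $\Sigma$-orthogonal direct sum of the kernel and the image of
$Q$, and the projection onto the kernel is a polynomial in $Q$. Let
$G_0=\alpha I+\beta H$ be the projection of $G$. It satisfies
$$
\Sigma(G_0,I)=\trace P=\sum_jm_j,\qquad \Sigma(G_0,H)=\trace(PH)=v.
$$
If $\beta=0$, these equations give
$v\sum_jz_j=(\sum_lm_l)\sum_jz_jw_j$. Linear independence of the $z_j$ then gives
$v=(\sum_lm_l)w_j$ for every $j$. The $w_j$ are distinct, so this forces $v=0$.
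Therefore $\beta\ne0$.

Now let $Y\in\cE\otimes K$ satisfy $\trace(YG)=0$ and $\trace Y=0$. Since
$\xi Y=0$, equation \eqref{eq:recursion} gives $\trace(Y\,Q^nG)=0$ for all $n$ by
induction. Hence $0=\trace(YG_0)=\beta\trace(YH)$. Such $Y$ form a space of
dimension at least $N-\rk G-1$, and each is a relation among the coordinates of
$H$. Thus $\rk H\le\rk G+1$.
\end{proof}

\subsection{Linear relations among the coefficients of the Hamiltonian}

\begin{prop}\label{prop:rank}
We have $\rk H\ge N_0+N_1$.
\end{prop}

The proof is a perturbation around diagonal operators, in which the following
functions appear. Let $e=(C,\{p,p'\})$ be a link. For $w\in\cE_0\otimes\C$ and a
function $z$ on $\cX_V$, set
$$
s_e(w,z)=\sum_{\eta\in\cX_{V\setminus C}}
\frac{z(p,\eta)-z(p',\eta)}{w(p,\eta)-w(p',\eta)} .
$$

\begin{lem}\label{lem:poles}
There is $w^0\in\cE_0$ with distinct values such that, for $z^0=e^{w^0}$, the
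$N_1$ rational functions $w\mapsto1/s_e(w,z^0)$ are linearly independent modulo
linear functions of $w$.
\end{lem}

\begin{proof}
Put $z(x)=\prod_Ct_C(x_C)$, where the $t_C(x_C)$ are indeterminates. Positive
values of $t$ give exactly the functions $e^{w^0}$ with $w^0\in\cE_0$, and they
are Zariski dense. It therefore suffices to prove the independence over $\C(t)$.

Fix $e=(C,\{p,p'\})$ and write $s_e=t_C(p)\,a-t_C(p')\,a'$. Here $a$ and $a'$ are
nonzero rational functions that do not involve the variables $t_C(\cdot)$. Let
$Z_e$ be the irreducible hypersurface $t_C(p)=t_C(p')a'/a$ in $(w,t)$-space.

First, $Z_e$ projects onto a dense subset of $t$-space. For this it is enough
that $a'/a$ depends on $w$. Choose $u$ with $p_u\ne p'_u$ lying in another clique
$C'$, and choose $u'\in C'\setminus C$. Specialize $t_{C'}$ to a positive
function $\phi(x_u,x_{u'})$ and the remaining factors to $1$. Restrict $w$ to
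functions of $(x_u,x_{u'})$. Then
$$
\frac{a'}a=\frac{\sum_j\phi(p'_u,j)/\Delta_j}{\sum_j\phi(p_u,j)/\Delta_j},
\qquad \Delta_j=w(p_u,j)-w(p'_u,j).
$$
The $\Delta_j$ vary freely, so this ratio is nonconstant whenever the two rows of
$\phi$ are not proportional.

Second, no other $s_{e'}$ vanishes identically on $Z_e$. Every $s_{e'}$ is a
linear form in the variables $t_C(\cdot)$. If it vanishes on $Z_e$, it is
proportional to $s_e$, and so involves exactly $t_C(p)$ and $t_C(p')$. For a link
of $C$, this means $e'=e$. Suppose that $e'$ belongs to another clique $C''$. The
monomials $z(x)$ are distinct, so there is no cancellation in $s_{e'}$. The set
of $q$ for which $t_C(q)$ occurs is therefore closed under changing a coordinate
in $C\setminus C''$. The set $\{p,p'\}$ is not, because $p$ and $p'$ differ in at
least two places.

Suppose now that $\sum_ec_e(t)/s_e$ is a polynomial in $(w,t)$, where the $c_e$
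are polynomials. At a general point of $Z_e$ all terms but the $e$th are finite.
Hence $c_e$ vanishes on $Z_e$, and the first observation gives $c_e=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Put $R=\rk H$. We first give this number a geometric meaning. Numbering the
eigenvalues defines a finite covering of the connected set of operators in
$\cE\otimes\C$ with simple spectrum. Let $\widetilde\cE$ be the component
containing $H(\mu^*)$ with its given numbering. It is a smooth irreducible
variety, and it covers the whole set. Let $\mathbb T$ be the $r$-dimensional
torus of those $z\in(\C^\times)^d$ for which $\prod_jz_j^{m_j}=1$ whenever
$\sum_jm_jw_j=0$ in $\Gamma$. On $X=\widetilde\cE\times\mathbb T$, define
$$
\rho(H,z)=\sum_jz_jP_j(H),\qquad \mu(H,z)=\Pi\rho(H,z).
$$
By Lemma~\ref{lem:field}, the function field of $X$ is identified with the
subfield $\C(H,w,z)$ of $L$, compatibly with the meaning of $\mu$.

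The coordinates of $H$ satisfy $N-R$ independent linear relations whose
coefficients are algebraic functions of $\mu$. Near each point of a dense open
subset of $X$, these relations hold for holomorphic branches of the
coefficients. The branches depend on $\mu$ only and remain independent. Now let
$(\mu,\theta)$ be a polydisc chart around any point of $X$ at which the map $\mu$
is a submersion. By the identity theorem, for a dense set of values of $\mu$,
\begin{equation}\label{eq:span}
\text{the vectors $H(\mu,\theta)$, as $\theta$ varies, span at most $R$ dimensions.}
\end{equation}
By continuity of minors, \eqref{eq:span} holds for every $\mu$ in the chart.

Take $w^0$ and $z^0$ from Lemma~\ref{lem:poles}. Choose a point of
$\widetilde\cE$ above $\diag w^0$, and use it to index the eigenvalues by
configurations. The linear relations among the $w_j$ hold on all of
$\widetilde\cE$, so $X$ contains the graph $z_j=e^{w_j(H)}$. On this graph $\mu$
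is the map \eqref{eq:moment}. Hence $\mu$ is a submersion at $(\diag w^0,z^0)$,
and we take a chart there.

For $w\in\cE_0\otimes\C$ near $w^0$, all the points $(\diag w,z^0)$ lie above the
same value $\mu^0=\Pi\diag z^0$. Let $(\mu^0,\theta(w))$ be their coordinates.
Choose $\mu^1\in\cE$ such that, for every link $e=(C,\{p,p'\})$, the $(p,p')$
entry $\kappa_e$ of $\trace_{V\setminus C}\mu^1$ is nonzero. At the point
$(\mu^0+\epsilon\mu^1,\theta(w))$, expand
$$
H=\diag w+\epsilon H^1+O(\epsilon^2),\qquad
\rho=\diag z^0+\epsilon\rho^1+O(\epsilon^2).
$$
Since $H$ and $\rho$ commute on $X$,
$$
\rho^1_{xx'}=\frac{z^0(x)-z^0(x')}{w(x)-w(x')}\,H^1_{xx'},\qquad x\ne x'.
$$
Only operators on $C$ contribute to the entry of $H$ in position
$((p,\eta),(p',\eta))$. This entry is therefore independent of $\eta$, and we
call it $H_e$. Summing over $\eta$ and using $\Pi\rho^1=\mu^1$ gives
$$
\kappa_e=H^1_e\,s_e(w,z^0).
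$$

For fixed small $\epsilon\ne0$, regard the diagonal entries of $H$ and the
numbers $H_e/\epsilon$ as functions of $w$. By \eqref{eq:span}, these functions
span at most $R$ dimensions. As $\epsilon\to0$ they converge to the coordinates
of $w$ and to $\kappa_e/s_e(w,z^0)$. By Lemma~\ref{lem:poles}, the limits span
$N_0+N_1$ dimensions. Hence $R\ge N_0+N_1$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $k=k_0-1\ge1$. Suppose that one of the four quantities has a
$k$-ary formula on $U$. Under $\mu\mapsto t\mu$, the operator $\hat\rho$ is
multiplied by $t$, its logarithm is shifted by $(\log t)I$, and the entropy
becomes $t\,{\rm S}(\hat\rho)-t\log t$. The quantity therefore has a $k$-ary
formula on the open cone over $U$. By Lemma~\ref{lem:regular} and
Proposition~\ref{prop:generic}, there is a point $\mu^*$ near which the formula
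is regular and at which $H$ is generic.

By Lemma~\ref{lem:gradient} and Proposition~\ref{prop:rank}, every nonzero
$v\in\Gamma$ satisfies
\begin{equation}\label{eq:final}
\rk\nabla v\ge N_0+N_1-1=k+2.
\end{equation}
Together with Lemma~\ref{lem:field}, this verifies the hypotheses of
Proposition~\ref{prop:obstruction}. Hence the quantity lies in a differential
field $F$ with $F\cap L=K$.

In cases (i) and (ii), some eigenvalue $z_j$ then belongs to $K$. So do the
coordinates of $\nabla w_j=\nabla z_j/z_j$, contradicting \eqref{eq:final}. In
case (iii), $\trace(YH)\in K$, and so
$$
0=\xi\trace(YH)=\trace(YH).
$$
This is impossible, because $Y\ne0$ and $H$ is a coordinate system. In case (iv),
the gradient of the entropy with respect to $\mu$ is $-H-I$. As $F$ is
differential, the coordinates of $H$ lie in $F\cap L=K$, and we obtain the same
contradiction.
\end{proof}

\section{Examples and consequences}\label{sec:examples}

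We now evaluate the bound in two cases where it has the correct order. The
\emph{least arity} below refers to formulas for $\hat\rho$ on any given nonempty
open set of strictly feasible families.

\subsection{Two overlapping marginals}

\begin{cor}\label{cor:two}
Suppose that the cliques are $A\cup C$ and $B\cup C$, where $A,B,C$ are disjoint
and have dimensions $a,b,c\ge2$. Then the least arity $k$ satisfies
$$
\tfrac14(a^2+b^2)c^2\le k\le(a^2+b^2-1)c^2-1.
$$
\end{cor}

\begin{proof}
The upper bound is $N-1$. The links of $A\cup C$ are the pairs that differ both
on $A$ and on $C$, and similarly for $B\cup C$. Hence
$$
k_0=(a+b-1)c+\{a(a-1)+b(b-1)\}\binom c2-2.
$$
For $x\ge2$,
$$
xc+x(x-1)\binom c2=\frac{x^2c^2}4+\frac{xc}4\{(x-2)(c-2)+2\}\ge\frac{x^2c^2}4+c.
$$
Apply this with $x=a$ and $x=b$, and use $c\ge2$.
\end{proof}

For three qubits the least arity lies between $8$ and $27$. In particular, no
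finite combination of matrix operations, partial traces, logarithms,
exponentials, and special functions of up to seven real arguments gives
$\hat\rho$ on an open set. This covers any fixed number of logarithmic
proportional fitting steps and any finite composition of Petz maps.

\subsection{Trees and message passing}

\begin{cor}\label{cor:tree}
For a tree of $n\ge3$ qubits, the least arity $k$ satisfies
$$
4n-4\le k\le12n-9.
$$
\end{cor}

\begin{proof}
Here $N_0=2n$ and $N-1=3n+9(n-1)$. Each edge has the two links $\{00,11\}$ and
$\{01,10\}$, so $N_1=2(n-1)$.
\end{proof}

A message passing scheme with a fixed finite schedule is a $k$-ary formula if
each update is a smooth function of at most $k$ real numbers. By
Theorem~\ref{thm:main}(iii), such a scheme needs $k\ge4n-4$ to return even one
coefficient of $\log\hat\rho$ exactly on an open set. It does not help to supply
an exact maximum entropy solver for all qubit trees with at most $n/3$ vertices
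and to call it any fixed number of times. Each call is a smooth map of at most
$4n-9$ variables.

\subsection{Where formulas exist}

\begin{cor}\label{cor:dichotomy}
Let $\graph$ be any chordal graph with all $d_v\ge2$. Then $\hat\rho$ has a
$1$-ary formula on some nonempty open set of strictly feasible families if and
only if the cliques of $\graph$ are pairwise disjoint.
\end{cor}

\begin{proof}
The completion is the tensor product of the completions on the connected
components. If the cliques are disjoint, it equals $\bigotimes_C\rho_C$.
Otherwise some component is not complete. Fix the marginals on the other
components, trace those components out, and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}
The global information of \citet{lz} is
$$
g{\rm I}(\graph)_\rho=\sum_{C\in\cliques}{\rm S}(\rho_C)
-\sum_{S\in\sep}\nu(S){\rm S}(\rho_S)-{\rm S}(\rho).
$$
It exceeds the connected information ${\rm S}(\hat\rho)-{\rm S}(\rho)$ by
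$g{\rm I}(\graph)_{\hat\rho}$, a function of the clique marginals that vanishes
under the trace condition. The two sums have $1$-ary formulas. By
Theorem~\ref{thm:main}(iv), this correction therefore obeys the same lower bound
as the entropy.
\end{rem}

\begin{rem}
The restriction to open sets is necessary. Formula \eqref{eq:T} is exact on the
set where its trace is one, and $\hat\rho$ is affine in the data on the
three-qubit Pauli family of \citet{lz}. The choice of entropy also matters: the
completion of largest determinant is semialgebraic in $\cR$, and so has a $0$-ary
formula. We have not determined the exact least arity in
Corollaries~\ref{cor:two} and~\ref{cor:tree}.
\end{rem}

\appendix

\section{A differential-algebraic obstruction to superposition}\label{app}

This appendix proves Proposition~\ref{prop:obstruction}. The first lemma is the
argument of \citet{ax}, taken relative to a differential subfield. The second
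describes the effect of adjoining functions that are constant along a vector
field.

\subsection{Ax's argument over a differential subfield}

\begin{lem}\label{lem:ax}
Let $\Gamma$ be an additive group of analytic germs at $\mu^*$ with basis
$v_1,\dots,v_r$. Let $F\subseteq\bU$ be an algebraically closed field containing
$\C$ and stable under the partial derivatives of some analytic coordinate
system. Suppose that the $v_i$ and $e^{v_i}$ generate an extension of $F$ of
transcendence degree less than $r$. Then there are $s\ge1$, nonzero
$v'_1,\dots,v'_s\in\Gamma$, and $\Q$-linearly independent
$\gamma_1,\dots,\gamma_s\in\C$ such that
$$
e^{v'_1},\dots,e^{v'_s}\in F,\qquad \sum_l\gamma_lv'_l\in F.
$$
\end{lem}

\begin{proof}
The forms $\omega_i=de^{v_i}/e^{v_i}-dv_i\in\Omega_{\bU/F}$ lie in a subspace of
dimension less than $r$. Choose a relation $\sum_ic_i\omega_i=0$ with as few
nonzero coefficients as possible, one of them equal to $1$. A coordinate
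derivative $\partial$ preserves $F$, and so acts on $\Omega_{\bU/F}$ by
$f\,dg\mapsto(\partial f)\,dg+f\,d(\partial g)$. This action sends $\omega_i$ to
$d(\partial e^{v_i}/e^{v_i}-\partial v_i)=0$. Hence
$\sum_i(\partial c_i)\omega_i=0$, and minimality gives $\partial c_i=0$. Thus all
$c_i$ lie in $\C$.

Let $\gamma_1,\dots,\gamma_s$ be a basis of the group generated by the $c_i$.
Write $c_i=\sum_lm_{li}\gamma_l$ with integers $m_{li}$, and put
$v'_l=\sum_im_{li}v_i$. Each $v'_l$ is nonzero, and the relation becomes
$\sum_l\gamma_l\,de^{v'_l}/e^{v'_l}=d\sum_l\gamma_lv'_l$. Now apply
Lemma~\ref{lem:ros}.
\end{proof}

\subsection{Adjoining first integrals}

\begin{lem}\label{lem:integrals}
Let $F\subseteq\bU$ be algebraically closed and contain $\C$, and let $D$ be a
$\C$-linear derivation of $\bU$ preserving $F$. Let $c_1,\dots,c_n$ be
algebraically independent over $F$, with $Dc_i=0$, and put $M=\overline{F(c)}$.
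Suppose that $f\in M$ and $y_1,\dots,y_s\in M\setminus\{0\}$ satisfy
$$
\sum_l\gamma_l\frac{Dy_l}{y_l}=Df,
$$
where $\gamma_1,\dots,\gamma_s\in\C$ are linearly independent over $\Q$. Then
$Dy_l/y_l\in F$ for every $l$.
\end{lem}

\begin{proof}
The derivation $D$ preserves $M$. Let $\delta_i=\partial/\partial c_i$ be the
derivations of $M$ over $F$; their common kernel is $F$. The commutator
$[D,\delta_i]$ vanishes on $F$ and on the $c_j$, and hence on $M$. It follows
that
$$
g_i=\sum_l\gamma_l\frac{\delta_iy_l}{y_l}-\delta_if
\qquad\text{satisfies}\qquad
Dg_i=\delta_i\Bigl(\sum_l\gamma_l\frac{Dy_l}{y_l}-Df\Bigr)=0.
$$

Consider the ring homomorphism $M\to M[[t]]$ given by
$h\mapsto h(t)=\sum_m(D^mh)\,t^m/m!$. It maps $F$ into $F[[t]]$ and fixes the
$c_i$, $g_i$ and $\gamma_l$. It also commutes with the $\delta_i$, which act on
series coefficientwise. Put $\eta_l=y_l(t)/y_l$. The identity $g_i(t)=g_i$
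becomes
\begin{equation}\label{eq:flow}
\sum_l\gamma_l\frac{\delta_i\eta_l}{\eta_l}=\delta_i\{f(t)-f\},\qquad i=1,\dots,n.
\end{equation}
The elements $\eta_l$ and $f(t)-f$ of $M((t))$ are algebraic over $F((t))(c)$. On
the finite extension that they generate, the $\delta_i$ form a basis of the
derivations over $F((t))$. Thus \eqref{eq:flow} is an identity of differentials
over $F((t))$. By Lemma~\ref{lem:ros}, each $\eta_l$ is algebraic over $F((t))$,
and so $\delta_i\eta_l=0$ for all $i$. The coefficient of $t$ in $\eta_l$ is
$Dy_l/y_l$, which therefore lies in $F$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:obstruction}}

We build an increasing sequence of algebraically closed differential fields,
starting from $K$, by following the formula. Suppose that the current field $F$
contains all earlier entries. An entry of type (a) also lies in $F$, by
regularity. For an entry $g(u_1,\dots,u_k)$ of type (b), let $\phi_\alpha$ be the
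Taylor series of $(\partial^\alpha g)(u_1,\dots,u_k)$, where $\alpha$ ranges over
all multi-indices. Let $F'$ be the algebraic closure of the field generated by
$F$ and the $\phi_\alpha$. By the chain rule,
\begin{equation}\label{eq:chain}
\partial_i\phi_\alpha=\sum_{j=1}^k\phi_{\alpha+e_j}\,\partial_iu_j ,
\end{equation}
so $F'$ is differential. It is the next field in the sequence.

We claim that every field $F$ in the sequence satisfies $\td(FL/F)=r$. Since $K$
is algebraically closed, this implies that $F$ and $L$ are linearly disjoint over
$K$ \citep[Chapter~VIII, \S4]{lang}. In particular $F\cap L=K$, as required.

The claim holds for $K$. Suppose that it holds for $F$ but fails for $F'$.
Applying Lemma~\ref{lem:ax} to $F'$ gives elements $y_l=e^{v'_l}$ and
$f=\sum_l\gamma_lv'_l$ of $F'$. They are algebraic over $F(c_1,\dots,c_n)$ for
some $c_i$ chosen among the $\phi_\alpha$ and algebraically independent over $F$.
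Put $v=v'_1$, and let
$$
\mathcal D=\Bigl\{D=\sum_ia_i\partial_i:\ a_i\in F,\ Du_1=\dots=Du_k=0\Bigr\}.
$$
All $\partial_iu_j$ lie in $F$, so $\mathcal D$ has dimension at least $N-k$ over
$F$. Each $D\in\mathcal D$ preserves $F$, annihilates the $c_i$ by
\eqref{eq:chain}, and satisfies $\sum_l\gamma_lDy_l/y_l=Df$.
Lemma~\ref{lem:integrals} gives $Dv=Dy_1/y_1\in F$.

Thus $D\mapsto Dv$ is an $F$-valued linear functional on $\mathcal D$, and its
kernel has dimension at least $N-k-1$. Each element of the kernel is an
$F$-linear relation among $\partial_1v,\dots,\partial_Nv$. These derivatives
therefore span at most $k+1$ dimensions over $F$. They lie in $L$, which is
linearly disjoint from $F$ over $K$. Hence $\rk\nabla v\le k+1$, contrary to the
hypothesis. This proves the claim and the proposition. \qed

\end{document}
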